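\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{hypo}[theo]{Hypotheses}
\newtheorem{remk}[theo]{Remark}
\DeclareMathOperator{\diverg}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\mathbf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\renewcommand{\labelenumi}{\textnormal{(\alph{enumi})}}
\numberwithin{equation}{section}

\begin{document}

\title[Local minimal-time mean field games]{Local minimal-time mean field games with rough initial densities, vacuum, and state constraints}
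\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the first-order minimal-time mean field game in which the maximal speed of an agent is a function $g(\rho)$ of the density at their position, with no averaging and no diffusion. We assume that $g$ is smooth and has negative derivative up to a maximal density, finite or not, at which the flux $\rho g(\rho)$ vanishes. In dimension at least two, we prove that Lagrangian equilibria exist in every bounded connected open set whose exit contains a smooth piece of the boundary, for every measurable initial density bounded by a constant smaller than the maximal density. The walls and the initial vacuum are arbitrary. The speed is evaluated on the upper semicontinuous representative of the density, a convention which plays no role in dimension two.

The proof combines a dyadic regularization of the initial density, barriers formed by the agents themselves, and convex integration. It gives infinitely many equilibria. They satisfy the continuity equation in the sense of distributions, and the Hamilton--Jacobi equation in the classical sense on an open set which carries all the mass.
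\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, describe Nash equilibria in a continuum of identical agents. Mazanti and Santambrogio \cite{MS} proposed such a game for crowd motion. Each agent tries to reach an exit $\Gamma$ as early as possible without leaving a domain $\overline\Omega$, under a constraint $|\dot\gamma(t)|\le K(m_t,\gamma(t))$, where $m_t$ is the distribution of the crowd. They proved that equilibria exist for every initial distribution and every closed exit when $K$ is bounded away from zero and Lipschitz continuous, measures being compared in the Wasserstein distance \cite[Theorem 5.1]{MS}. Under further assumptions, among which $\Gamma=\partial\Omega$, they derived a system of PDEs \cite[Theorem 6.1]{MS}.

These results have since been extended to exit costs \cite{DM}, several populations \cite{SM1}, and noncompact spaces \cite{Maz}, and the system of PDEs has been obtained under state constraints \cite{SM2}. In all these works $K$ is continuous for the weak convergence of measures, so that it can only depend on averages of the density. This excludes the local law $K=g(\rho)$, and in particular the law $g(\rho)=(1-\rho)_+$ of Hughes' model \cite{Hug}. The local game was solved in \cite{DMS} after adding diffusion. The lack of an existence theory for the first-order local game is pointed out in the introductions of \cite{DMS} and \cite{Maz}. As explained in \cite{DMS}, this game is not variational, and it lies outside the range of exponents for which MFGs with congestion are known to be well posed \cite{AP}. The recent existence results of \cite{GU} for local couplings concern games on the torus with a fixed horizon.

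The purpose of this paper is to obtain the existence theorem of \cite{MS} for local speed laws in dimension $d\ge2$, while keeping rough initial data and state constraints. We assume that $g$ is smooth with $g'<0$ up to a maximal density $\rho_*\le+\infty$ where $\rho g(\rho)$ vanishes, that $\Omega$ is bounded and connected, that $\Gamma$ contains a smooth piece of $\partial\Omega$, and that $\|\rho_0\|_\infty<\rho_*$. Nothing else is required from the walls or from $\rho_0$, which may for instance be supported on a Cantor set of positive measure. Under these assumptions, we prove (i) Theorem \ref{ThExist}, which provides infinitely many Lagrangian equilibria, and (ii) Theorem \ref{ThSyst}, which shows that they solve the MFG system, the Hamilton--Jacobi equation being satisfied classically on an open set carrying all the mass.

The proof uses no fixed point. We attach to the agents labels which fix their order of exit, and proceed in three steps. The first is an explicit slow evacuation, which makes the density smooth on the occupied region through infinitely many mergers of dyadic columns. The second deals with vacuum, through which a deviating agent could overtake the crowd: we insert thin layers of nearly jammed agents which no admissible curve can cross outwards. The third adds fast oscillations, after which every agent moves at maximal speed and orthogonally to the level sets of the label.

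The third step is a convex integration in the tradition of Nash \cite{Nash}, Kuiper \cite{Kui}, and Gromov \cite{Gro}, and its oscillations with two harmonics are modeled on Kuiper's. The use of subsolutions for evolution equations is due to De Lellis and Sz\'ekelyhidi \cite{DS}. Wiedemann \cite{Wie} used it to prove existence for general data for the Euler equations, and Chen, Vasseur, and Yu \cite{CVY} to construct continuous solutions of systems of conservation laws. Dyadic rearrangements accumulating at the initial time appear in Depauw's example \cite{Dep}, and the position of our layers is found as in converse Lyapunov theorems \cite{CLS}.

Let us also state the limits of these results. Our equilibria are inefficient: almost every agent exits in finite time, but the exit times are not bounded. We do not claim that they are limits of nonlocal or viscous equilibria, nor that every equilibrium solves the MFG system. Finally, a local game requires a pointwise representative of the density. We use the upper semicontinuous one, and this choice matters in the proof when $d\ge3$.

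Section \ref{SecNot} fixes the notation and Section \ref{SecModel} describes the game. Section \ref{SecFlows} carries out the third and second steps in a general setting. The first step and the proof of existence are in Section \ref{SecExist}, and the MFG system is the subject of Section \ref{SecSyst}.

\section{Notations and preliminary definitions}\label{SecNot}

We write $z=(t,x)$ for points of $\R\times\R^d$, $\nabla$ for the gradient in $x$, $|\cdot|$ for the Euclidean norm of vectors and matrices, and $a\otimes\xi=a\xi^T$. Smooth means $C^\infty$. The space of continuous curves from $\R_+$ to $X$ is $\mathcal C_X$, and $e_t(\gamma)=\gamma(t)$. We say that a curve is in a subset of space-time when its graph is.

On an open set $\cO$, a function can be chosen \emph{finely $C^k$-small} if, for every continuous $\omega:\cO\to\R_+^*$, it can be chosen bounded by $\omega$ together with its derivatives up to order $k$. Maps that are close enough to the identity in the fine $C^1$ sense are diffeomorphisms of $\cO$ \cite[Chapter 2, \S1]{Hir}. We shall use the superposition principle \cite[Theorem 8.2.1]{AGS}: a weakly continuous curve of finite nonnegative measures on $\R^d$ solving a continuity equation with bounded Borel velocity is the family of time marginals of a measure concentrated on integral curves of this velocity.

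\begin{defi}
A \emph{labeled flow} on an open set $\cO\subset\R\times\R^d$ is a triple $(\rho,w,u)$, where $\rho>0$ and $w$ are continuous, $u$ is $C^1$ with $\nabla u\neq0$, and
\[
\partial_t\rho+\diverg(\rho w)=0\ \text{ in distributions},\qquad \partial_tu+w\cdot\nabla u=0 .
\]
Its \emph{trajectories} are the solutions of $\dot\gamma=w(t,\gamma)$ in $\cO$. The constant value of $u$ along a trajectory is its \emph{label}.
\end{defi}

Given a $C^1$ diffeomorphism $\Theta$ of $\cO$, set
\[
(\wt\rho,\wt\rho\wt w)=\frac{D\Theta\,(\rho,\rho w)}{|\det D\Theta|}\circ\Theta^{-1},\qquad \wt u=u\circ\Theta^{-1}.
\]
If $\wt\rho>0$, this is a labeled flow, called the \emph{image} of $(\rho,w,u)$ by $\Theta$, and $\Theta$ maps graphs of trajectories to graphs of trajectories. If a measure on trajectories has occupation density $\rho$ in $\cO$, then its image has occupation density $\wt\rho$. Indeed, the first property means that the average over the graphs of the integral of a $1$-form equals the integral of this form against $(\rho,\rho w)$, and this identity is preserved by the change of variables.

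\section{The MFG model}\label{SecModel}

Let $\Omega\subset\R^d$ be open and $\Gamma\subset\partial\Omega$ be closed. Given a bounded Borel function $k:\R_+\times\overline\Omega\to\R_+$, a Lipschitz curve in $\overline\Omega$ is \emph{$k$-admissible} if $|\dot\gamma(t)|\le k(t,\gamma(t))$ for almost every $t$. The \emph{value function} $\varphi(t,x)$ is the infimum of the durations needed to reach $\Gamma$ by $k$-admissible curves with $\gamma(t)=x$. A $k$-admissible curve $\gamma\in\mathcal C_{\overline\Omega}$ is \emph{optimal} if it reaches $\Gamma$ at the finite time $\varphi(0,\gamma(0))$ and is constant afterwards.

\begin{defi}\label{DefEq}
Let $g:[0,+\infty]\to\R_+$ be continuous. A probability measure $Q$ on $\mathcal C_{\overline\Omega}$ is an \emph{equilibrium} with initial condition $m_0$ if ${e_0}_\#Q=m_0$ and the following properties hold.
\begin{enumerate}
\item For every $t$, the restriction of ${e_t}_\#Q$ to $\overline\Omega\setminus\Gamma$ is concentrated on $\Omega$ and has a density $\rho(t,\cdot)$.
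\item The upper semicontinuous function $\widehat\rho(z)=\operatorname*{ess\,lim\,sup}_{z'\to z}\rho(z')$, defined on $\R_+\times\overline\Omega$, equals $\rho$ almost everywhere in $\R_+\times\Omega$.
\item $Q$-almost every curve is optimal for $k=g(\widehat\rho)$.
\end{enumerate}
\end{defi}

This is the Lagrangian equilibrium of \cite{MS} with a local speed law, agents who have left causing no congestion. Optimality is tested against \emph{all} admissible curves.

We denote points of the unit cube by $(y,r)\in[0,1]^{d-1}\times[0,1]$. A \emph{pipe} is a smooth embedding of the closed cube in $\R^d$ which maps the face $\{r=0\}$ into $\Gamma$ and the rest of the cube into $\Omega$. The following assumptions are in force in the whole paper.

\begin{hypo}\label{Hyp}\mbox{}
\begin{enumerate}
\item $d\ge2$, $\Omega\subset\R^d$ is open, bounded, and connected, $\Gamma\subset\partial\Omega$ is closed, and there exists at least one pipe.
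\item $g:[0,+\infty]\to\R_+$ is continuous and there is $\rho_*\in(0,+\infty]$ such that $g$ is smooth with $g'<0$ on $(0,\rho_*)$, $g=0$ on $[\rho_*,+\infty]$, and $\rho g(\rho)\to0$ as $\rho\nearrow\rho_*$.
\item $m_0$ is a probability measure on $\Omega$ with a density $\rho_0$ such that $\bar\rho:=\|\rho_0\|_\infty<\rho_*$.
\end{enumerate}
\end{hypo}

We fix $\rho^+\in(\bar\rho,\rho_*)$. A pipe exists as soon as $\Gamma$ contains a nonempty relatively open part of $\partial\Omega$ along which $\Omega$ is a smooth domain. Assumption (b) holds for $(1-\rho)_+$ and for the functions $1/(1+c\rho^p)$, $p>1$, which include those used in the simulations of \cite{MS}.

\begin{remk}
In contrast with the nonlocal game, some assumption on the size of $\Gamma$ is needed. If $Q$ is an equilibrium and $\psi\ge0$ is smooth with $\psi\ge1$ on $\Gamma$, the mass that exits before time $T$ is at most $\bar\rho\|\psi\|_{L^1}+T\|\nabla\psi\|_{L^1}\sup_\rho\rho g(\rho)$. When $\mathcal H^{d-1}(\Gamma)=0$ this can be made arbitrarily small, so there is no equilibrium.
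\end{remk}

\section{Preliminary study of labeled flows}\label{SecFlows}

A labeled flow is a \emph{strict subsolution} if $|w|<g(\rho)$ and $\partial_tu>0$. It is \emph{exact} if $w=-g(\rho)\nabla u/|\nabla u|$. In the latter case
\begin{equation}\label{EqHJu}
\partial_tu=g(\rho)|\nabla u|,
\end{equation}
so that $u$ is nondecreasing along every curve in $\cO$ with speed at most $g(\rho)$. The first three subsections prove the following result.

\begin{prop}\label{PropExact}
Let $(\rho^\circ,w^\circ,u^\circ)$ be a strict subsolution on $\cO$. There is a $C^1$ diffeomorphism of $\cO$, finely $C^0$-close to the identity, for which the image $(\wt\rho,\wt w,\wt u)$ is exact and satisfies $0<g(\wt\rho)\le2g(\rho^\circ)$.
\end{prop}

\subsection{A deformation lemma}

Let $\mathcal D$ be the set of maps $\Phi$ such that $(t,x)\mapsto(t,\Phi(t,x))$ is an orientation-preserving $C^1$ diffeomorphism of $\cO$. For $\Phi\in\mathcal D$, define on $\cO$
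\begin{equation}\label{EqState}
F=D_x\Phi,\qquad w=\partial_t\Phi+Fw^\circ,\qquad J=\frac{\det F}{\rho^\circ},\qquad n=-\frac{F^{-T}\nabla u^\circ}{|F^{-T}\nabla u^\circ|}.
\end{equation}
Then $w$, $1/J$, and $n$ are the values of $\wt w$, $\wt\rho$, and $-\nabla\wt u/|\nabla\wt u|$ at $(t,\Phi(z))$. Let $V(J)=g(1/J)$, which is smooth with $V'>0$ on the interval $\{V>0\}$, and set
\[
v=w\cdot n,\qquad\beta=|w-vn|,\qquad E=V(J)-v .
\]
For $\Phi(t,x)=x$ one has $0<v\le|w|<V(J)$, and the goal is to reach $E=\beta=0$.

We use two notions of \emph{state} $S_\Phi(z)$: the reduced state $(w,J,n)\in\cS_1=\R^d\times\R_+^*\times\mathbb S^{d-1}$ and the full state $(w,F)\in\cS_2=\R^d\times GL^+(d)$. On $\cO\times\cS_2$, the quantities $J$ and $n$ are given by \eqref{EqState}. For $a,\xi\in\R^d$ with $1+a\cdot\xi>0$, define $S[a,\xi]=(w+a,(I+a\otimes\xi)F)$ in $\cS_2$. The corresponding operation in $\cS_1$ is
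\[
S[a,\xi]=\bigl(w+a,\ (1+a\cdot\xi)J,\ \mathbf n/|\mathbf n|\bigr),\qquad\mathbf n=(1+a\cdot\xi)n-(a\cdot n)\xi .
\]

\begin{defi}
A function $G$, smooth near a state $S$, is \emph{flexible} at $S$ if, for some $\xi$, the function $f(a)=G(S[a,\xi])$ satisfies $Df(0)\ne0$ and there is $a$ with $Df(0)a=0$ and $D^2f(0)(a,a)<0$.
\end{defi}

Let $\cS$ be $\cS_1$ or $\cS_2$. A function of $(z,S)$ is \emph{regular} if it is smooth in $S$ and all its derivatives in $S$, including that of order zero, are continuous in $(z,S)$. A subset of $\cO\times\cS$ is \emph{proper} if its part above every compact subset of $\cO$ is compact. We use the same words for other spaces in place of $\cS$. A property holds \emph{along} $\Phi$ if it holds at $(z,S_\Phi(z))$ for every $z\in\cO$.

\begin{lemm}\label{LemDef}
Let $\Lambda$ and $\Xi\ge0$ be continuous on $\cO\times\cS$, and let $Z=\supp\Xi\cap\{0\le\Lambda\le\Xi\}$. Assume that $Z$ is proper, that $\Lambda$ and $\Xi$ are regular near $Z$, and that, for $\lambda\in[0,1]$, the function $(\Lambda-\lambda\Xi)(z,\cdot)$ is flexible at $S$ whenever $\Lambda-\lambda\Xi$ vanishes at $(z,S)\in Z$. Let $\cN\supset Z$ be open. If the conditions $\Lambda<\Xi$ and $(z,S)\in\cN$ hold along $\Phi\in\mathcal D$, then there is $\wt\Phi\in\mathcal D$, finely $C^0$-close to $\Phi$, along which $\Lambda<0$ and $(z,S)\in\cN$.
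\end{lemm}

\begin{proof}
Multiplying $\Xi$ by a cutoff with values in $[0,1]$ and equal to $1$ near $Z$ preserves the assumptions. We may thus assume that $\Xi$ is regular, that its support is proper and contained in $\cN$, and that $\Lambda$ is regular near this support. Given a locally finite partition of unity $(\zeta_i)$ on $\cO$ with compact supports, we can remove the terms $\zeta_i\Xi$ from the inequality $\Lambda<\sum_i\zeta_i\Xi$ one after the other. It is therefore enough to treat the case where $\supp\Xi$ is compact, by changing $\Phi$ only near its projection on $\cO$.

Fix $\lambda_0\in[0,1]$. We find $\delta_0>0$, independent of $\Phi$, such that one can pass from $\Lambda-\lambda\Xi<0$ to $\Lambda-(\lambda-\delta)\Xi<0$ whenever $|\lambda-\lambda_0|\le\delta_0$ and $0<\delta\le\delta_0$. The lemma then follows from the compactness of $[0,1]$.

Cover $\supp\Xi$ by finitely many small open sets, relatively compact in $\cN$, of two kinds. On those of the first kind, $\Lambda-\lambda_0\Xi$ stays away from zero. Those of the second kind are neighborhoods of zeros $(z_0,S_0)$ of this function, whose size is specified below. Write $\Xi=\sum_i\Xi_i$ by means of a subordinate partition of unity. It suffices to pass from $G<0$ to $G+\delta\Xi_i<0$, where $G=\Lambda-\lambda\Xi+\delta\sum_{l<i}\Xi_l$. For a set of the first kind and $\delta_0$ small, no change of $\Phi$ is needed.

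For a set of the second kind, let $\xi$ and $a_0$ be given by flexibility at $S_0$, and let $w_0$ be the velocity of $S_0$. Set
\[
\tau=1-\xi\cdot w_0,\qquad\sigma=\tau+\xi\cdot w,\qquad f(a)=G(z,S[\sigma a,\xi/\sigma]).
\]
If the neighborhood, and then $\delta_0$, are small enough, there are uniformly bounded vectors $a,b$, continuous in $(z,S)$ on this neighborhood, such that
\[
Df(0)a=0,\qquad D^2f(0)(a,a)=-4,\qquad Df(0)b=1 .
\]
Indeed, one takes $b=\nabla f(0)/|\nabla f(0)|^2$ and normalizes $a_0-(Df(0)a_0)b$. Set
\[
\eps=2\sqrt{\delta\,\Xi_i(z,S)},\qquad\alpha(s)=\eps a\cos s+\eps^2b\cos2s .
\]
Taylor's formula gives $f(\alpha)=f(0)+\eps^2(\cos2s-2\cos^2s)+O(\eps^3)=f(0)-\eps^2+O(\eps^3)$. Moreover, a nonnegative smooth function $h$ satisfies $h(\alpha)\le h(\alpha)+h(-\alpha)\le2h(0)+C|\alpha|^2$. Applying this to $\Xi_i$, we get, for $\delta_0$ small and every $s$,
\begin{equation}\label{EqLoop}
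(G+\delta\Xi_i)(z,S[\sigma\alpha,\xi/\sigma])\le G(z,S)-\tfrac12\eps^2+C\eps^3+C\delta\eps^2\le G(z,S).
\end{equation}
For $\delta_0$ small, these states also belong to $\cN$, and $|\alpha||\xi|\le\frac12$.

Along $\Phi$, the vectors $\eps a$ and $\eps^2b$, extended by zero, are continuous functions of $z$ with compact support. Let $A_1,A_2$ be smooth uniform approximations of them with slightly larger supports, let $\theta=\tau t+\xi\cdot\Phi$, and define
\[
\wt\Phi=\Phi+\frac1NA_1\sin(N\theta)+\frac1{2N}A_2\sin(2N\theta).
\]
The state of $\wt\Phi$ is $S_\Phi[\sigma\alpha(N\theta),\xi/\sigma]$, up to a compactly supported error which is as small as we wish when the approximations are good and $N$ is large. By \eqref{EqLoop}, the required open conditions hold along $\wt\Phi$. Finally, for each $t$, the map $\wt\Phi(t,\cdot)\circ\Phi(t,\cdot)^{-1}-\mathrm{id}$ has compact support in the slice of $\cO$ and a differential of norm less than $1$. Hence $\wt\Phi\in\mathcal D$.
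\end{proof}

\subsection{Flexible functions}

Fix a state. Since $d\ge2$, we can write $w=vn+\beta\nu$ with a unit vector $\nu\perp n$. We only use vectors $a=a_1n+a_2\nu$ and $\xi=pn-q\nu$ with $q>0$. Then $\mathbf n=(1-qa_2)n+qa_1\nu$ and, at $S[a,\xi]$,
\begin{equation}\label{EqExp}
\begin{aligned}
J(a)&=J(1+pa_1-qa_2),\\
v(a)&=v+(1+q\beta)a_1+q(1+q\beta)a_1a_2-\tfrac12vq^2a_1^2+O(|a|^3),\\
\beta(a)&=\beta+a_2-qva_1-q(1+\tfrac12q\beta)a_1^2-q^2va_1a_2+O(|a|^3).
\end{aligned}
\end{equation}
Here $\beta(a)$ is the signed component of $w+a$ along $((1-qa_2)\nu-qa_1n)/|\mathbf n|$, whose absolute value is the new value of $\beta$. In the direction $a=\nu$ the first derivatives are $J'=-qJ$, $v'=0$, and $\beta'=1$. In the direction $a=n+qv\nu$ one has $J''=0$ and
\begin{equation}\label{EqDir}
J'=J(p-q^2v),\quad v'=1+q\beta,\quad v''=q^2v(1+2q\beta),\quad\beta'=0,\quad\beta''\le-2q .
\end{equation}
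In particular, $(\beta^2)'=0$ and $(\beta^2)''\le0$ in this direction.

\begin{lemm}\label{LemLarge}
Let $S\in\cS_1$ satisfy $v>0$, and let $H$ be a function of two variables, smooth near the point where it is evaluated.
\begin{enumerate}
\item If $\beta>0$ and $\partial_2H(J,v)>0$, then $|w|^2-H(J,v)$ is flexible at $S$.
\item If $\partial_1H(J,\beta^2)>0$ and $\partial_2H(J,\beta^2)\ge0$, then $H(J,\beta^2)-v$ is flexible at $S$.
\end{enumerate}
\end{lemm}

\begin{proof}
In both cases we take $q$ large. For (a), let $a_1=1$ and $p=qa_2$, so that $J$ is constant in the direction $a$. The first derivative $2v+2\beta a_2-(1+q\beta)\partial_2H$ vanishes for a value $a_2=\frac12q\,\partial_2H+O(1)$. By \eqref{EqExp}, the second derivative is then $-\beta(\partial_2H)^2q^3+O(q^2)<0$. The derivative in the direction $\nu$ is $2\beta+qJ\partial_1H\neq0$.

For (b), take $a=n+qv\nu$ and choose $p$ so that $J'\partial_1H=1+q\beta$. The first derivative vanishes, and the second one is at most
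\[
|\partial_1^2H|\,(1+q\beta)^2/(\partial_1H)^2-q^2v(1+2q\beta).
\]
This is negative for large $q$, whether $\beta=0$ or not. The derivative in the direction $\nu$ is $-qJ\partial_1H+2\beta\partial_2H\ne0$.
\end{proof}

Fix a smooth nonincreasing function $\psi$ with $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[2,+\infty)$. For $S=(w,F)$ and $S_0=(w_0,F_0)$ in $\cS_2$, let
\[
\dd(S,S_0)^2=|w-w_0|^2+|FF_0^{-1}-I|^2,\qquad\chi_{r,S_0}(S)=\psi\bigl(4\dd(S,S_0)^2/r^2\bigr).
\]

\begin{lemm}\label{LemSmall}
For every compact interval $I\subset\{V>0\}$, the following holds for all small enough $c>0$. Let $z\in\cO$, $0<r\le\frac12$, and $S,S_0\in\cS_2$ with $\dd(S,S_0)\le r$. Assume that $J\in I$, $|E|\le c$, and $\beta\le c$ at $(z,S)$, and let $R=h\chi_{r,S_0}$ with $0\le h\le cr^2$.
\begin{enumerate}
\item If $\beta>0$, then $\beta-R$ is flexible at $S$.
\item For every $\eps>0$, the function $E-R\,\psi(\beta^2/\eps^2)$ is flexible at $S$.
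\end{enumerate}
\end{lemm}

\begin{proof}
All implied constants depend only on $I$, $g$, and $d$. For $c$ small, $v$ is bounded and $v\ge v_1:=\frac12\min_IV$. At $a=0$, the differential of $a\mapsto R(S[a,\xi])$ is an affine function of $\xi$ with coefficients $O(c)$, and its second differential is $O(c(1+|\xi|)^2)$.

For (a), take $p=0$ and $q=1$. The function $\beta(a_1,a_2)$ has gradient $(-v,1)$ and a bounded Hessian, which is at most $-2$ on $(1,v)$. A perturbation of size $O(c)$ preserves a nonzero gradient and a strictly concave direction orthogonal to it.

For (b), fix $q_0>0$ with $q_0^2v_1>1+9\max_I|V''|/(V')^2$. Take $q\in\{q_0,2q_0\}$ and $a=n+qv\nu$. The first derivative is $V'J'-(1+q\beta)-\psi R'$. It is affine in $p$, with slope $JV'+O(c)$ and bounded constant term, so it vanishes for a bounded value of $p$. For $c$ small we then have $q\beta,|R'|,|R''|\le1$, whence $|J'|\le3/V'$. By \eqref{EqDir}, the function $\psi(\beta^2/\eps^2)$ has zero first derivative and nonnegative second derivative in the direction $a$. The second derivative of our function is therefore at most $9|V''|/(V')^2-q^2v+1<0$.

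The derivative in the direction $\nu$ is $-qJV'-2\beta\eps^{-2}\psi'R+O(c)$. Its middle term does not depend on $q$. For $c$ small, it is thus nonzero for at least one of the two values of $q$.
\end{proof}

\subsection{From subsolutions to exact flows}

\begin{proof}[Proof of Proposition \ref{PropExact}]
\emph{Step 1: choice of parameters.} Set
\[
\cI=\{(z,J)\mid0<V(J)<\tfrac32g(\rho^\circ(z))\},\qquad\cT=\{(z,J,v)\mid(z,J)\in\cI,\ 0<v<V(J)\}.
\]
There is a regular function $\Xi_1(z,J,v)\ge0$, with proper support contained in $\cT$, such that $\partial_v\Xi_1>-2v$ for $v>0$ and $\Xi_1>\beta^2$ along the identity. Indeed, let $J_0,v_0,\beta_0$ be the values along the identity at a point $z_0$, and choose $v_1$ with $(v_0^2+\beta_0^2)^{1/2}<v_1<V(J_0)$. Since $\int_{v_0}^{v_1}2v\,dv>\beta_0^2$, there is a nonnegative $f\in C_c^\infty(0,v_1)$ with $f'(v)>-2v$ and $f(v_0)>\beta_0^2$. Its product with a cutoff in $J$ has the required properties for $z$ near $z_0$, and a partition of unity in $z$ gives $\Xi_1$. Let $\cT_1\supset\supp\Xi_1$ be open, with proper closure contained in $\cT$.

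There is also a regular function $\Xi_2(z,J)\ge0$, with proper support contained in $\cI$, such that
\[
\partial_J\Xi_2<V'\ \text{ and }\ \Xi_2<V\ \text{ on }\cI,\qquad\Xi_2>V-v\ \text{ on }\cT_1 .
\]
Indeed, for $z$ near $z_0$, one has $0<y_1\le v<V\le y_2<y_3<\min\{g(0),\frac32g(\rho^\circ)\}$ on $\cT_1$ for some constants $y_i$. We patch functions $f(V(J))$, where $f\in C_c^\infty(0,y_3)$ is nonnegative, $f'<1$, and $f(y)>y-y_1$ on $[y_1,y_2]$. Let $\cI_1,\cI_2$ be open sets with proper closures such that $\supp\Xi_2\subset\cI_1$, $\overline{\cI_1}\subset\cI_2$, and $\overline{\cI_2}\subset\cI$.

Choose a continuous function $c:\cO\to(0,\frac14]$ so small that:
\begin{itemize}
\item $c<V-v$ on $\cT_1$ and $c<V-\Xi_2$ on $\supp\Xi_2$;
\item $(z,J)\in\cI_1$ and $|\log(J'/J)|\le4dc(z)$ imply $(z,J')\in\cI_2$;
\item Lemma \ref{LemSmall} applies with the constant $c(z)$ whenever $(z,J)\in\cI_2$;
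\item $|E(z,S)-E(z,S_0)|\le\dd(S,S_0)/c(z)$ whenever $\dd(S,S_0)\le\frac12$, $|w_0|\le g(0)+1$, and $(z,J)\in\cI_2$ for both states.
\end{itemize}
For $j\ge1$, define the following functions of $z$:
\[
r_j=2^{-j}c,\qquad\delta_j=\tfrac12cr_j^2,\qquad s_j=\tfrac14c\delta_j,\qquad\eps_j=\tfrac12cs_j^2 .
\]
We construct $\Phi_j\in\mathcal D$ along which
\begin{equation}\label{EqInd}
\tfrac12\delta_j<E<\delta_j,\qquad\beta<2\eps_j .
\end{equation}

\emph{Step 2: construction of $\Phi_1$.} We work in $\cS_1$. Apply Lemma \ref{LemDef} to the identity with
\[
\Lambda=\beta^2-\eps_1^2,\qquad\Xi=\Xi_1,\qquad\cN=\{(z,J,v)\in\cT_1\}.
\]
Flexibility follows from Lemma \ref{LemLarge}(a) with $H=v^2+\eps_1^2+\lambda\Xi_1$. Along the resulting map, $\beta<\eps_1$ and $c<E<\Xi_2$. Apply Lemma \ref{LemDef} to this map with
\[
\Lambda=E-\delta_1,\qquad\Xi=\Xi_2\,\psi(\beta^2/\eps_1^2),\qquad\cN=\{(z,J)\in\cI_1,\ \beta<2\eps_1,\ E>\tfrac12\delta_1\}.
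\]
On $Z$ one has $v\ge V-\Xi_2-\delta_1>0$, and Lemma \ref{LemLarge}(b) gives flexibility. In both applications $Z$ is proper, since $J$, $1/J$, $v$, and $\beta$ are bounded on it, locally in $z$. We obtain $\Phi_1$, along which \eqref{EqInd} holds and $(z,J)\in\cI_1$.

\emph{Step 3: from $\Phi_j$ to $\Phi_{j+1}$.} We now work in $\cS_2$. Apply Lemma \ref{LemDef} to $\Phi_j$ with
\[
\Lambda=\beta-\eps_{j+1},\qquad\Xi=2\eps_j\chi_{s_j,S_0},\qquad\cN=\{\dd(S,S_0)<s_j\},
\]
where $S_0=S_{\Phi_j}(z)$. Along the resulting map $\Phi_j'$ we have $\beta<\eps_{j+1}$ and $\delta_{j+1}=\frac14\delta_j<E<2\delta_j$. Apply the lemma to $\Phi_j'$ with $S_0=S_{\Phi_j'}(z)$ and
\begin{gather*}
\Lambda=E-\delta_{j+1},\qquad\Xi=2\delta_j\chi_{r_j,S_0}\,\psi(\beta^2/\eps_{j+1}^2),\\
\cN=\{\dd(S,S_0)<r_j,\ \beta<2\eps_{j+1},\ E>\tfrac12\delta_{j+1}\}.
\end{gather*}
This gives $\Phi_{j+1}$. Let us check the assumptions in these two applications. The sets $Z$ are proper because of the factors $\chi$. A move with $\dd\le r\le\frac12$ changes $\log J$ by at most $2dr$, and $2d\sum_j(s_j+r_j)\le4dc$. All the states involved therefore satisfy $(z,J)\in\cI_2$. On $Z$ we also have $|E|\le3\delta_j\le c$ and $\beta\le3\eps_j\le c$. Flexibility thus follows from parts (a) and (b) of Lemma \ref{LemSmall}, respectively.

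\emph{Step 4: passage to the limit.} Let $\omega\le\frac12\min\{1,\dist(\cdot,\partial\cO)\}$ be positive and continuous, and make the sum of all displacements smaller than $\omega$. Since $\sum_j(s_j+r_j)$ converges uniformly, the full states converge locally uniformly in $\cS_2$. Hence $\Theta_j(t,x)=(t,\Phi_j(t,x))$ converges in $C^1_{\rm loc}$ to a local diffeomorphism $\Theta:\cO\to\cO$, along which $E=\beta=0$ and $(z,J)\in\cI_2$.

If $\Theta$ took the same value at two points, then, by stability of the degree, $\Theta_j$ would take this value near both of them for large $j$. So $\Theta$ is injective. For $z\in\cO$, the points $\Theta_j^{-1}(z)$ are bounded and at distance at least $\frac23\dist(z,\partial\cO)$ from $\partial\cO$, and any limit point is a preimage of $z$. So $\Theta$ is surjective. Finally, $0<g(\wt\rho\circ\Theta)<\frac32g(\rho^\circ)$, which gives the last assertion if $\omega$ is small enough.
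\end{proof}

\subsection{Confinement}

Equation \eqref{EqHJu} controls a deviating agent only as long as they remain in $\cO$. The next result prevents them from leaving it.

\begin{prop}\label{PropConf}
Let $(\rho,w,u)$ be a smooth labeled flow on an open set $\cO\subset\R_+^*\times\Omega$, with $\rho\le\bar\rho$, $|w|<g(\rho^+)$, $\partial_tu\ge0$, and $\partial_tu>0$ for $t\ge T$, for some $T$. Assume that, for every bounded measurable function $\mu\le1$, a solution of
\begin{equation}\label{EqIncl}
\dot\gamma(t)=\mu(t)\,w(t,\gamma(t))
\end{equation}
starting in $\cO$ remains in $\cO$ as long as it has not reached $\Gamma$. Then there is a $C^1$ diffeomorphism of $\cO$, finely $C^0$-close to the identity, for which the image $(\wt\rho,\wt w,\wt u)$ is exact, $\wt\rho<\rho_*$, and the following holds. A Lipschitz curve which starts in $\cO$, and satisfies $|\dot\gamma|\le g(\wt\rho)$ almost everywhere while in $\cO$, remains in $\cO$ as long as it has not reached $\Gamma$.
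\end{prop}

We first turn a single hypersurface into a barrier.

\begin{lemm}\label{LemBar}
Let $(\rho,w,u)$ be a smooth labeled flow on $\cO$ with $\rho<\rho^+$, $|w|<g(\rho^+)$, and $\partial_tu>0$. Let $\Sigma\subset\cO$ be a compact subset of a smooth graph $\{t=\vartheta(x)\}$, and assume that
\begin{equation}\label{EqSheet}
0<\rho_\Sigma:=\rho\,(1-w\cdot\nabla\vartheta)<\rho^+\qquad\text{on }\Sigma .
\end{equation}
For every $\eps>0$, there are $\delta\in(0,\eps)$ and a smooth diffeomorphism of $\cO$, $\eps$-close to the identity and equal to it outside the $\eps$-neighborhood of $\Sigma$, for which the image $(\rho'',w'',u'')$ is a strict subsolution with the following property. If $\gamma$ is Lipschitz on $[t_1-\delta,t_1]$, $(t_1,\gamma(t_1))\in\Sigma$, and $|\dot\gamma|\le\min\{g(0),2g(\rho'')\}$ almost everywhere, then $t_1-\delta<\vartheta(\gamma(t_1-\delta))$.
\end{lemm}

\begin{proof}
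Let $\rho_-=\frac12\min_\Sigma\min\{\rho,\rho_\Sigma\}$ and $L=1+\max_\Sigma|\nabla\vartheta|$. By Hypothesis \ref{Hyp}(b), there is $\rho_1\in(\rho^+,\rho_*)$ such that
\begin{equation}\label{EqKappa}
4Lg(\rho_1)\le\frac\kappa2,\qquad\text{where }\kappa=\frac{\rho_-}{4\rho_1}\le\frac14 .
\end{equation}

\emph{Step 1: a pause along $\Sigma$.} Given small $\mu_0,\mu_1>0$, let $h$ be smooth with $\mu_0\le h'\le1+\mu_1$, $h'=\mu_0$ near $0$, and $h(s)=s$ for large $|s|$. Let $\chi(x)\in[0,1]$ be a cutoff equal to $1$ near the projection of $\Sigma$ and supported close to it. For small $\Delta>0$, set
\[
\mathsf T(t,x)=t+\Delta\,\chi(x)\,(h(s)-s),\qquad s=(t-\vartheta(x))/\Delta .
\]
Then $\mu:=\partial_t\mathsf T\in[\mu_0,1+\mu_1]$ and $\nabla\mathsf T=(1-\mu)\nabla\vartheta+O(\Delta)$. The image of the flow by the inverse of $(t,x)\mapsto(\mathsf T,x)$ satisfies
\[
\rho'=\rho-\rho w\cdot\nabla\mathsf T=\mu\rho+(1-\mu)\rho_\Sigma+O(\Delta),\qquad\rho'w'=\mu\rho w,\qquad\partial_tu'=\mu\,\partial_tu>0,
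\]
where the old flow is evaluated at $(\mathsf T,x)$. For $\mu\in[0,1]$, and without the error term, $\rho'$ lies between $\rho$ and $\rho_\Sigma$ and $|w'|\le|w|$. By compactness, if $\mu_1$, $\Delta$, and $\supp\chi$ are small enough, we get $\rho_-\le\rho'<\rho^+$ and $|w'|<g(\rho^+)$ in the modified region. Moreover, $|w'|\le C\mu_0$ on an open neighborhood $W$ of $\Sigma$, with $C=\rho^+g(0)/\rho_-$. We choose $\mu_0$ so that $3C\mu_0<g(\rho_1)$, and shrink $W$ so that $|\nabla\vartheta|\le L$ on it.

\emph{Step 2: stripes.} Let $P$ be a smooth $1$-periodic function with $-2\kappa\le P'\le1$ and $P'=1$ on $[0,\kappa]$. Let $\chi_1(t,x)\in[0,1]$ be smooth, with compact support in $W\cap\{\nabla\vartheta\neq0\}$, and equal to $1$ at all points close to $\Sigma$ where $|\nabla\vartheta|\ge\kappa/(2g(0))$. Define
\[
\Psi(t,x)=x+\frac1NP(N\vartheta(x))\,\chi_1\Bigl(\frac{\rho_1}{\rho'}-1\Bigr)\frac{\nabla\vartheta}{|\nabla\vartheta|^2}.
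\]
Up to $O(1/N)$, the matrix $D_x\Psi$ is the identity on $\nabla\vartheta^\perp$ and multiplies $\nabla\vartheta$ by a factor at least $\frac12$. For large $N$, the map $\Psi(t,\cdot)$ is thus a local diffeomorphism equal to the identity outside a compact set, hence a diffeomorphism. The image of $(\rho',w',u')$ by the inverse of $(t,x)\mapsto(t,\Psi)$ satisfies
\[
\rho''=\rho'+\chi_1(\rho_1-\rho')P'(N\vartheta)+O(\tfrac1N),\quad|w''|\le2|w'|+O(\tfrac1N),\quad\partial_tu''=\partial_tu'+O(\tfrac1N).
\]
By the choice of $\mu_0$, it is a strict subsolution for large $N$.

Choose $\delta$ small, independently of $N$, so that the curves in the statement stay close to $\Sigma$. Let $\gamma$ be one of them and $f=\vartheta\circ\gamma$. At almost every time when $Nf\in[0,\kappa]+\mathbb Z$, we have $|f'|\le\kappa/2$. Indeed, either $|\nabla\vartheta|<\kappa/(2g(0))$, or $g(\rho'')\le2g(\rho_1)$ and \eqref{EqKappa} applies. The values of $f$ at such times therefore form a set of measure at most $\kappa\delta/2$. If we had $f(t_1-\delta)\le t_1-\delta$, the range of $f$ would contain $[t_1-\delta,t_1]$, and this set would have measure at least $\kappa(\delta-1/N)$. This is impossible for $N>2/\delta$.
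\end{proof}

\begin{proof}[Proof of Proposition \ref{PropConf}]
\emph{Step 1: position of the barriers.} Fix $C>0$ with $\bar\rho(1+1/C)\le\rho^+$. Let $j\ge1$ and let $K_j\subset\cO\cap\{t\le j\}$ be compact. Take a nonnegative $\chi\in C_c^\infty(\cO)$ with $\chi\ge3$ on $K_j$. Let $w_j$ be the product of $w$ with a smooth cutoff in $x$, with values in $[0,1]$, which vanishes near $\Gamma$ and equals $1$ where $\dist(x,\Gamma)\ge1/j$.

By assumption, the solutions of $\dot\gamma=\mu w_j$ with $\mu(t)\in[-C,1]$ remain in $\cO$ forever. They depend continuously on their initial point and on $\mu$ for the weak-$*$ topology. Hence the set $\mathcal R$ of points with $t\le j+1$ that they reach from $\supp\chi$ is a compact subset of $\cO$. We cut $w_j$ off outside a neighborhood of $\mathcal R$, so that it has compact support, and define, for $t<j+1$,
\[
\theta^0(t,x)=\sup\bigl\{e^s\chi(t-s,\gamma(t-s))\bigm|s\ge0,\ \gamma(t)=x,\ \dot\gamma=\mu w_j,\ -C\le\mu\le1\bigr\}.
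\]
This function is Lipschitz by Gronwall's inequality, vanishes outside $\mathcal R$, and is at least $\chi$. Moreover, $e^{-t}\theta^0$ is nondecreasing along solutions. Hence $\partial_t\theta^0+\mu w_j\cdot\nabla\theta^0\ge\theta^0$ almost everywhere, for all $\mu\in[-C,1]$.

By mollification we get a smooth function $\theta_j$ on $\{t<j+\frac12\}$, vanishing outside a compact subset of $\cO$, such that $\theta_j>2$ on $K_j$ and
\[
\partial_t\theta_j+\mu w_j\cdot\nabla\theta_j>0\quad\text{on }\{\theta_j=1\},\qquad-C\le\mu\le1 .
\]
The case $\mu=0$ shows that $\{\theta_j=1\}$ is a graph $\{t=\vartheta_j(x)\}$, with $\theta_j<1$ for $t<\vartheta_j(x)$. On the compact set
\[
\Sigma_j=\{\theta_j=1,\ t\le j,\ \dist(x,\Gamma)\ge1/j\},
\]
the cases $\mu=1$ and $\mu=-C$ give $0<1-w\cdot\nabla\vartheta_j<1+1/C$, and \eqref{EqSheet} follows. We choose the sets $K_j$ inductively so that their interiors exhaust $\cO$ and $K_{j+1}\supset K_j\cup\Sigma_j$. The $\Sigma_j$ are then pairwise disjoint and form a locally finite family in $\cO$.

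\emph{Step 2: strict monotonicity.} Taking $\mu=0$ in \eqref{EqIncl} shows that $\cO$ is stable under forward translations in time. For each point of $\cO\cap\{t\le T\}$, there is thus a function in $C_c^\infty(\cO)$ whose time derivative is positive at this point and nonnegative for $t\le T$. Summing countably many of them with small coefficients gives a smooth and finely $C^2$-small function $\zeta$ with $\partial_t(u+\zeta)>0$ on $\cO$.

The equation $u(t,x+\lambda\nabla u(t,x))=(u+\zeta)(t,x)$ has a smooth and finely $C^1$-small solution $\lambda(t,x)$. Replace the flow by its image under the inverse of $(t,x)\mapsto(t,x+\lambda\nabla u)$. We now have $\partial_tu>0$, while $\rho<\rho^+$, $|w|<g(\rho^+)$, and \eqref{EqSheet} on every $\Sigma_j$ still hold.

\emph{Step 3: conclusion.} Apply Lemma \ref{LemBar} in small disjoint neighborhoods of the sets $\Sigma_j$, and then Proposition \ref{PropExact} to the resulting strict subsolution. Suppose that a curve as in the statement first leaves $\cO$ at a point whose position is not in $\Gamma$. For large $j$, it starts in $K_j$ and satisfies $t\le j$ and $\dist(\gamma,\Gamma)\ge1/j$ up to that point, where $\theta_j=0$. At the first time $t_1$ when $\theta_j=1$, the curve is on $\Sigma_j$. The number $\delta$ associated with $\Sigma_j$ can be assumed smaller than the time needed to go from $K_j$ to $\Sigma_j$ at speed at most $g(0)$. Since $g(\wt\rho)\le2g(\rho'')$, Lemma \ref{LemBar} gives $\theta_j<1$ at time $t_1-\delta$, a contradiction.
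\end{proof}

\section{Existence of equilibria for the local game}\label{SecExist}

We can now state the main result.

\begin{theo}\label{ThExist}
Under Hypotheses \ref{Hyp}, there is an equilibrium $Q$ with initial condition $m_0$, in the sense of Definition \ref{DefEq}, with the following properties.
\begin{enumerate}
\item There is an open set $\cO\subset\R_+^*\times\Omega$ on which the density is continuous with values in $(0,\rho_*)$, and outside which it vanishes for $t>0$. Almost every curve is in $\cO$ at all times strictly between $0$ and its exit time.
\item If $d=2$, almost every curve remains optimal when $k$ is replaced outside $\cO$ by any Borel function with values in $[0,g(0)]$.
\end{enumerate}
Moreover, for every $L\ge1$, there is such an equilibrium whose law of exit times is the dilation of that of $Q$ by the factor $L$. In particular, there are infinitely many equilibria.
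\end{theo}

We split $\Omega$ into pipes in Section \ref{SecPipes}, construct in each of them a flow to which Proposition \ref{PropConf} applies in Section \ref{SecCasc}, and prove optimality in Section \ref{SecOpt}.

\subsection{Decomposition into pipes}\label{SecPipes}

\begin{lemm}\label{LemPipes}
There is a sequence of pipes, each with constant Jacobian, whose images are pairwise disjoint and cover almost all of $\Omega$.
\end{lemm}

\begin{proof}
Let $X$ be a pipe, let $C_1,C_2,\dots$ be disjoint closed cubes in $(0,1)^{d-1}$, and set $P_i=X(C_i\times[0,\frac12])$. We construct diffeomorphisms $G_i$, equal to the identity outside compact subsets of $\Omega$, starting from $G_0=\mathrm{id}$.

The open set $\Omega\setminus\bigcup_{l<i}P_l$ is connected, because $\Omega$ and $X((0,1)^d)\setminus\bigcup_{l<i}P_l$ are. So is its image $U_i$ under $G_{i-1}$. Choose finitely many disjoint closed balls in $U_i$ which fill at least half of its volume. There is a compactly supported diffeomorphism $H$ of $U_i$ that maps all of them into $G_{i-1}(P_i)$. Indeed, since $d\ge2$, their centers can be moved one at a time to the interior of this set, and the balls can be shrunk beforehand as much as needed. Set $G_i=H^{-1}\circ G_{i-1}$.

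Then $G_i=G_{i-1}$ on $P_l$ for $l<i$, so the sets $G_i(P_i)$ are disjoint images of pipes. The set $U_{i+1}=U_i\setminus G_i(P_i)$ has at most half the volume of $U_i$, so they cover almost all of $\Omega$. Finally, the Jacobian of a pipe is made constant by precomposition with the triangular (Knothe) rearrangement of the cube, which, for a smooth positive density, is a smooth diffeomorphism preserving each face.
\end{proof}

\subsection{A labeled flow in a pipe}\label{SecCasc}

Fix one of these pipes $X$ carrying positive mass, and let $f=\rho_0\circ X$, extended by zero for $r\notin[0,1]$. Since the Jacobian is constant, a solution $(\rho,w)$ of the continuity equation in the coordinates $(y,r)$ gives a solution in the image of $X$ with the same density and velocity $DX\,w$. We first work on the whole cylinder $(0,1)^{d-1}\times\R$.

The only \emph{cell} of generation $0$ is $(0,1)^{d-1}$. The cells of generation $n+1$ are the open halves of those of generation $n$, the coordinate that is cut being chosen cyclically. The sides of a cell of generation $n$ are comparable to $\ell_n=2^{-n/(d-1)}$. If $B$ is a cell, we call $B\times\R$ a \emph{column} and denote by $f_B(r)$ the mean of $f(\cdot,r)$ over $B$. Fix a smooth probability density $\eta$ on $\R$ which is positive exactly on $(0,1)$, and set, for $\ell>0$,
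\[
\rho_B(\ell,r)=\int f_B(r+\ell s)\eta(s)\,ds,\qquad j_B(\ell,r)=\int sf_B(r+\ell s)\eta(s)\,ds .
\]
These functions are smooth, and $M_B(\ell,r)=\int_{-\infty}^r\rho_B(\ell,r')\,dr'$ satisfies $\partial_\ell M_B=j_B$. One has $0\le j_B\le\rho_B\le\bar\rho$, and both functions are positive exactly when $(r,r+\ell)$ meets the essential support of $f_B$.

Next, let $\eta_1$ be a smooth even probability density, positive exactly on $(-2,2)$, with $\sum_{i\in\mathbb Z}\eta_1(\cdot+2i)=\frac12$. It can be obtained by mollifying $\frac12\mathbf 1_{[-1,1]}$. Let $\iota$ be the indicator function of $(-\frac12,\frac12)+2\mathbb Z$ and, for $\lambda\in[0,1]$,
\[
\alpha(\lambda,s)=\int\iota(s-\lambda s')\eta_1(s')\,ds',\qquad\phi(\lambda,s)=\int s'\iota(s-\lambda s')\eta_1(s')\,ds' .
\]
Then $\partial_\lambda\alpha+\partial_s\phi=0$, $|\phi|\le2\alpha$, and $\phi$ vanishes at $s=0$ and $s=1$. Moreover, $\alpha(\lambda,s)+\alpha(\lambda,1-s)=1$ for $\lambda>0$, and $\alpha(1,\cdot)=\frac12$. For $s\in[0,1]$, one has $\alpha(\lambda,s)>0$ exactly when $s<\frac12+2\lambda$.

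Let $A$ be large and $t_n=A\ell_n$. The \emph{current} cells are those of generation $n$ for $t\in(t_{n+1},t_n]$, and that of generation $0$ for $t>t_0$. We cut $(t_{n+1},t_n]$ into two phases of equal length, and define $(\rho,w)$ in each current column $B\times\R$ as follows.

\emph{Mixing phase.} Let $s\in(0,1)$ be the coordinate along which $B$ is cut, rescaled affinely, and let $B'=\{s<\frac12\}$ and $B''=\{s>\frac12\}$ be the two halves. The parameter $\ell(t)$ equals $\ell_{n+1}$, and $\lambda(t)$ increases from $0$ to $1$. Only $s$ varies along trajectories, with velocity $w_s$, where
\[
\rho=\rho_{B'}\,\alpha(\lambda,s)+\rho_{B''}\,\alpha(\lambda,1-s),\qquad\rho w_s=\dot\lambda\,\bigl(\rho_{B'}\,\phi(\lambda,s)-\rho_{B''}\,\phi(\lambda,1-s)\bigr).
\]
At the end of this phase, $\rho=\frac12(\rho_{B'}+\rho_{B''})=\rho_B(\ell_{n+1},r)$.

\emph{Advancing phase.} The parameter $\ell(t)$ increases from $\ell_{n+1}$ to $\ell_n$. Only $r$ varies along trajectories, with velocity $w_r$, where
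\[
\rho=\rho_B(\ell,r),\qquad\rho w_r=-\dot\ell\,j_B(\ell,r).
\]

In these phases, $\lambda$ and $\ell$ are affine rescalings of a fixed smooth function, whose derivative is positive in the interior of the phase and vanishes to infinite order at its ends. The interval $(t_0,+\infty)$ is a last advancing phase. There $\ell$ is a fixed smooth function of $t/A$, flat at $t_0$, with $0<\dot\ell\le1/A$ and $\ell\to+\infty$.

The normal flux vanishes on the boundaries of current columns, so the continuity equation holds in the whole space. We have $\rho\le\bar\rho$ and $|w|\le C/A$. The density $\rho(t_n,\cdot)$ is obtained from $f$ by displacements of size $O(\ell_n)$, so $\rho(t,\cdot)$ converges weakly to $f$ as $t\to0$. We fix $A$ so that $|DX\,w|<g(\rho^+)$.

Let $\cO^\sharp$ be the set of points $(t,y,r)$ such that $t>0$, $y$ belongs to a current cell, and $\rho>0$. It is open, its boundary is contained in countably many hypersurfaces, and $(\rho,w)$ is smooth on it.

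\begin{lemm}\label{LemTrap}
For every bounded measurable $\mu\le1$, a solution of \eqref{EqIncl} starting in $\cO^\sharp$ remains in $\cO^\sharp$ at all later times.
\end{lemm}

\begin{proof}
It suffices to consider one phase. In an advancing phase $y$ is constant. If the solution left $\cO^\sharp$ at time $t^*$, we would have $r(t^*)\in[b,a-\ell(t^*)]$ for some component $(b,a)$ of the complement of the support of $f_B$. Before $t^*$, either $r<b$ or $r>a-\ell$. In the first case the interval $(r,r+\ell)$ carries no mass beyond $b$, so $j_B\le(b-r)\rho_B/\ell$ and $|\dot r|\le C(b-r)$. In the second case $r+\ell$ is nondecreasing. Both give a contradiction.

In a mixing phase only $s$ varies. If $\rho_{B'}$ and $\rho_{B''}$ are both positive at the given value of $r$, all $s\in(0,1)$ are allowed once $\lambda>0$. The endpoints cannot be reached, since $w_s$ is smooth near them and vanishes on them. If only one is positive, say $\rho_{B'}$, the allowed values are $0<s<\min\{1,\frac12+2\lambda\}$. The same argument applies at $s=0$, and at $s=1$ once $\lambda>\frac14$. While $\lambda\le\frac14$ and $s>\frac12$, we have $0\le\phi\le2\alpha$, so $\frac12+2\lambda-s$ is nondecreasing.
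\end{proof}

In the last phase, $M_B(\ell(t),r)$ is constant along trajectories. We define $u$ on $\cO^\sharp$ as this constant, for the trajectory issued from the given point. By Lemma \ref{LemTrap}, $u$ is well defined, smooth, and positive. In each phase, $M_B$ is conserved in the current column $B\times\R$. By induction on the generation, $u$ is therefore an increasing function of $M_B(\ell(t),r)$ in this column, with positive derivative at all values attained in $\cO^\sharp$. Consequently, in a current column, $u$ is independent of $y$ and increasing in $r$, with $\partial_ru>0$. Moreover, $\partial_tu\ge0$, with strict inequality in the interior of advancing phases.

In the last phase, $M_B(\ell(t),0)$ tends to $\int f_B$, which exceeds every label. Hence every trajectory starting in $\{r>0\}$ reaches $\{r=0\}$ in finite time. Call it \emph{transversal} if this happens in the interior of an advancing phase. The labels of the other trajectories form a countable set, since $u$ does not depend on time during a mixing phase. It follows that the points of $\cO^\sharp\cap\{r>0\}$ lying on transversal trajectories form an open subset of full measure.

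\subsection{Optimality}\label{SecOpt}

We identify the cube with its image under $X$ and let $\cO_X=\cO^\sharp\cap\{r>0\}$. Proposition \ref{PropConf} applies on $\cO_X$. It gives a diffeomorphism $\Theta$ and an exact flow $(\wt\rho,\wt w,\wt u)$, which we choose so that
\begin{equation}\label{EqClose}
|\Theta(z)-z|+|\wt u(z)-u(z)|\le\dist(z,\partial\cO_X).
\end{equation}
In particular, a trajectory and its image have the same label, exit time, and exit point. If the former is issued from $(0,x_0)$, so is the latter.

For $y$ with no dyadic coordinate, let $B_t(y)$ be the current cell containing $y$ at time $t$. A continuous curve in $\cO^\sharp$ cannot cross the boundary of a current column. So, if it lies in $B_t(y)\times\R$ at some time, or starts from $(y,r)$ at time $0$, then it lies in $B_t(y)\times\R$ at all later times. Define
\[
\bar u(t,y,r)=\sup\{u(t,y',r')\mid(t,y',r')\in\cO^\sharp,\ y'\in B_t(y),\ r'\le r\},
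\]
with $\sup\emptyset=0$. It equals $u(t,y',r)$ whenever $(t,y',r)\in\cO^\sharp$ and $y'\in B_t(y)$. It is nondecreasing in $r$. It is also nondecreasing in $t$, because $\partial_tu\ge0$ and both $B_t(y)$ and the slices of $\cO^\sharp$ grow with time.

\begin{lemm}\label{LemComp}
Let $\wt\gamma$ be the image of a transversal trajectory, with label $\sigma$ and exit time $\tau_0>t'$. Let $\gamma$ be a Lipschitz curve which is in $\cO_X$ on $(t',\tau)$, with $|\dot\gamma|\le g(\wt\rho)$ almost everywhere and $\gamma(\tau)\in\Gamma$. Assume that both curves lie in the columns $B_t(y)\times\R$ after time $t'$, and that $\wt u(t,\gamma(t))\to\sigma$ as $t\searrow t'$. Then $\tau\ge\tau_0$.
\end{lemm}

\begin{proof}
By \eqref{EqHJu}, $\wt u(t,\gamma(t))\ge\sigma$ on $(t',\tau)$. Letting $t\nearrow\tau$ and using \eqref{EqClose}, we obtain $\bar u(\tau,y,0+)\ge\sigma$. On the other hand, the exit point $(\tau_0,x_1)$ of $\wt\gamma$ belongs to $\cO^\sharp$, and there $u=\sigma$ and $\partial_tu>0$. Thus $\bar u(t,y,0+)=u(t,x_1)<\sigma$ for $t$ slightly smaller than $\tau_0$. By monotonicity, $\bar u(t,y,0+)<\sigma$ for all $t<\tau_0$.
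\end{proof}

\begin{proof}[Proof of Theorem \ref{ThExist}]
\emph{Step 1: definition of $Q$.} In each pipe of Lemma \ref{LemPipes} with positive mass, represent $(\rho,w)$ by the superposition principle. Almost every curve is in $\cO^\sharp$ for almost every $t>0$, hence for every $t>0$ by Lemma \ref{LemTrap}, and almost every curve is transversal. We stop these curves on $\Gamma$, take their images by $\Theta$, and let $Q$ be the sum over the pipes of the resulting measures. Let $\cO$ be the union of the sets $\cO_X$.

By \eqref{EqClose}, ${e_0}_\#Q=m_0$. Almost every curve is in $\cO$, with speed $g(\wt\rho)$, until it stops on $\Gamma$ at a finite time. The occupation density of $Q$ in $\cO$ is $\wt\rho$. By continuity in $t$, the restriction of ${e_t}_\#Q$ to $\overline\Omega\setminus\Gamma$ has density $\wt\rho(t,\cdot)$, extended by zero, for every $t>0$. This density is continuous at almost every point of $\R_+^*\times\Omega$, namely in each open pipe outside $\partial\cO^\sharp$. This proves (a) and the first two conditions of Definition \ref{DefEq}. The function $k=g(\widehat\rho)$ is lower semicontinuous and equals $g(\wt\rho)$ on $\cO$.

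\emph{Step 2: admissible curves enter $\cO$ at once.} Fix a pipe and set $u_0(y,r)=\lim_{t\searrow0}\bar u(t,y,r)$, which is nondecreasing in $r$. Then $m_0$-almost every point $x_0=(y_0,r_0)$ of the pipe has the following properties: it is an interior point, $y_0$ has no dyadic coordinate, $u_0(y_0,\cdot)$ is continuous at $r_0$, and $\{f>0\}$ has Lebesgue density $1$ at $x_0$. Fix such a point and a $k$-admissible curve $\gamma$ with $\gamma(0)=x_0$. For small times, $\gamma$ is in a cone $\{|x-x_0|<Ct\}$, in the coordinates of the pipe.

Let $(t,y,r)$ be in this cone, with $t\in(t_{n+1},t_n]$ and $y$ in a cell $B'$ of generation $n+1$. The box $B'\times(r,r+\ell_{n+1})$ has volume comparable to $t^d$ and lies within distance $O(t)$ of $x_0$. For small $t$, it therefore carries positive mass. Then $(t_{n+1},y,r)\in\cO_X$, and hence $(t,y,r)\in\cO_X$. Thus, near the vertex, the points of the cone outside $\cO_X$ lie on boundaries of columns, locally finitely many for $t>0$.

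At such a point $z$ one has $k(z)=0$. Otherwise $k$ would be bounded below by a positive constant near $z$. A short and slow segment with a generic direction would then be an admissible curve reaching $z$ from inside $\cO_X$, contrary to Proposition \ref{PropConf}.

Suppose that $\gamma$ stays outside $\cO_X$ on some interval $(0,\delta)$. It then has zero speed for small times and stays at $x_0$. This is absurd, since $(t,x_0)\in\cO_X$ for small $t>0$. When $d=2$, the values of $k$ outside $\cO$ are not needed: the first coordinate of $\gamma$ would be continuous with dyadic values, hence constant, and $y_0$ would be dyadic. So $\gamma$ is in $\cO_X$ at arbitrarily small times. By Proposition \ref{PropConf}, it is in $\cO_X$ at all positive times before it reaches $\Gamma$.

\emph{Step 3: conclusion.} If $r(t)$ denotes the last coordinate of $\gamma(t)$, then for every $\eps>0$ and small $t$,
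\[
u_0(y_0,r(t))\le u(t,\gamma(t))=\bar u(t,y_0,r(t))\le\bar u(t,y_0,r_0+\eps).
\]
Together with \eqref{EqClose}, this shows that $\wt u(t,\gamma(t))\to u_0(x_0)$ as $t\searrow0$. This holds for every admissible curve issued from $x_0$, including those on which $Q$ is concentrated, whose label is therefore $u_0(x_0)$. By Lemma \ref{LemComp}, no admissible curve issued from $x_0$ exits before them. Hence $Q$ is an equilibrium, and (b) holds.

Finally, replacing $A$ by $LA$ in every pipe rescales time by the factor $L$ in Section \ref{SecCasc}. Since $\Theta$ preserves exit times, the last assertion follows.
\end{proof}

\section{The MFG system}\label{SecSyst}

It remains to express the velocity field in terms of the value function. This gives, for the equilibria constructed above, the local counterpart of the system in \cite[Theorem 6.1]{MS}.

\begin{theo}\label{ThSyst}
Assume Hypotheses \ref{Hyp}. Let $Q$ be one of the equilibria constructed in Theorem \ref{ThExist}, with density $\rho$ and value function $\varphi$. There is an open set $\cO'\subset\cO$, outside which $\rho=0$ almost everywhere, such that $\varphi$ is finite and $C^1$ on $\cO'$, $\nabla\varphi\neq0$ on $\cO'$, and
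\begin{equation}\label{EqMFG}
\left\{
\begin{aligned}
&\partial_t\rho-\diverg\Bigl(\rho\,g(\rho)\frac{\nabla\varphi}{|\nabla\varphi|}\Bigr)=0&&\text{in }\R_+^*\times(\R^d\setminus\Gamma),\\
&-\partial_t\varphi+g(\rho)|\nabla\varphi|-1=0&&\text{in }\cO',\\
&\rho(0,\cdot)=\rho_0&&\text{in }\Omega,\\
&\varphi=0&&\text{on }\R_+\times\Gamma .
\end{aligned}
\right.
\end{equation}
The first equation holds in the sense of distributions, the density and the flux being extended by zero outside $\cO'$. The second holds pointwise, and the initial datum is attained weakly.
\end{theo}

Since it is posed across $\partial\Omega\setminus\Gamma$, the first equation contains the no-flux condition on the walls.

\begin{proof}
We use the notation of Section \ref{SecOpt}, so that the density of $Q$ is $\wt\rho$. Let $\cO'$ be the union, over the pipes, of the images by $\Theta$ of the sets of points lying on transversal trajectories. It is open and has full measure in $\cO$.

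Let $z=(t,x)\in\cO'\cap\cO_X$, and let $\tau(z)$ be the exit time of the trajectory of $\wt w$ issued from $z$. By Proposition \ref{PropConf}, every admissible curve issued from $z$ remains in $\cO_X$ until it reaches $\Gamma$. By Lemma \ref{LemComp}, $t+\varphi(z)=\tau(z)$.

Near the exit point of this trajectory, the restriction of $u$ to $\{r=0\}$ is a smooth function $h(t)$ of time alone, with $h'>0$. Near $z$ we therefore have $t+\varphi=h^{-1}\circ\wt u$. Hence $\varphi$ is $C^1$ near $z$, and $(1+\partial_t\varphi,\nabla\varphi)$ is a positive multiple of $(\partial_t\wt u,\nabla\wt u)$. The Hamilton--Jacobi equation follows from \eqref{EqHJu}, and $\wt w=-g(\wt\rho)\nabla\varphi/|\nabla\varphi|$ on $\cO'$.

Finally, let $\zeta\in C_c^\infty(\R_+^*\times(\R^d\setminus\Gamma))$. Then
\[
0=\int\!\!\int_0^{+\infty}\frac{d}{dt}\zeta(t,\gamma(t))\,dt\,dQ(\gamma)=\int_{\cO'}(\partial_t\zeta+\wt w\cdot\nabla\zeta)\,\wt\rho\,dx\,dt,
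\]
which is the first equation. The initial condition follows from the weak continuity of $t\mapsto{e_t}_\#Q$, and the boundary condition from the definition of $\varphi$.
\end{proof}

\end{document}
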